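\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[parfill]{parskip}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\fa}{\mathfrak a}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\corr}{corr}

\begin{document}

\title{Maximum likelihood thresholds for latent factor models with Gaussian process links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor models with squared exponential Gaussian process links are often fitted by maximizing the marginal likelihood jointly over factor scores, loadings and hyperparameters. We ask how many items are needed for this objective to be bounded. With $N$ individuals, $J$ items and $K$ factors in simple structure, it is bounded for almost every data set if and only if $J\ge K(N-2)$. For general designs the threshold is $KN+O_K(1)$. Below the threshold in simple structure, we find the exact rate of divergence and show that near-maximizers turn each factor into a copy of one observed item. Loadings of unit length restore boundedness for all $N$ exactly when the design is simple with at least two items per factor. For the Gaussian process latent variable model we prove that a number of outputs independent of $N$ suffices. The least such number is $2$ when $K=1$, and in general lies between $(3/16-o(1))K^2$ and $K2^{K+1}$.
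\end{abstract}

\section{Introduction}

Factor analysis explains many observed items by a few latent traits. In its confirmatory form, a design matrix records which traits each item measures. \citet{CLZ} characterized the designs that identify a given factor when the link function is known. \citet{ZWS} proposed the nonlinear structured latent factor analysis (NSLFA) model, in which each link is unknown and has a Gaussian process prior. They integrate out the links, maximize over everything else, and study the maximizer as the sample grows with the number of items fixed. The Gaussian process latent variable model (GPLVM) of \citet{Law} is fitted in the same way. Both procedures presuppose that the objective has a finite supremum. We determine when it does.

Questions of this kind have a long history. \citet{AR} observed that the linear factor likelihood with fixed scores is unbounded when every item has its own error variance, since a factor can reproduce one item exactly. \citet{MF} found a similar degeneracy in deep latent variable models. A common error variance removes the problem in the linear model once the data matrix has rank greater than $K$, and both NSLFA and the GPLVM use a common variance. The amount of data needed for a likelihood to be bounded, or to have a maximizer, is called a maximum likelihood threshold. It has been studied for Gaussian graphical models \citep{GS} and determined for matrix normal models \citep{DM}.

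For Gaussian processes, the closest results assume known inputs. \citet{KO} showed for Mat\'ern-type kernels and noiseless data that the estimated length scale is infinite exactly when the centred data are constant. For the squared exponential kernel, \citet{XS} studied polynomial responses, and \citet{PK} proved that the estimated length scale diverges with the sample size for very smooth responses. The behaviour of kernel matrices at large length scales, known as the flat limit, is described by \citet{BU}. With learned inputs, \citet{ORW} pointed out that the marginal likelihood can overfit through its determinant term. We know of no earlier boundedness threshold when the inputs are parameters. The difficulty is that the inputs can then adapt to the data and merge at many different speeds.

This paper makes three contributions. First, we find the threshold for NSLFA, exactly for simple structure and up to a bounded additive term for every design, and we describe the degenerate solutions. In particular, with a fixed number of items the global maximizer fails to exist for all large $N$. Second, we characterize the designs for which normalizing the loadings repairs this. Third, we prove that the GPLVM has a finite threshold that does not depend on $N$, and that this threshold grows at least quadratically in $K$. Our bounds for the GPLVM match only when $K=1$.

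Section \ref{model} describes the models and Section \ref{results} states the theorems. Section \ref{examples} evaluates them in published settings, and Section \ref{discussion} concludes. The proofs are in the Appendix.

\section{Model description: setup and objective}\label{model}

\subsection{The two models}

Let $Y\in\R^{N\times J}$ be the data, with columns $Y_j$. The NSLFA model is
\[
Y_{ij}=f_j(a_j^\top x_i)+\varepsilon_{ij},\qquad \varepsilon_{ij}\sim\mathcal N(0,\sigma^2).
\]
The scores $x_i\in\R^K$ are the rows of $X$, whose columns are written $X_{[k]}$. The loadings $a_j\in\R^K$ are the rows of $A$. A design matrix $Q\in\{0,1\}^{J\times K}$ forces $a_{jk}=0$ whenever $q_{jk}=0$. Put $s_j=\sum_kq_{jk}$ and $s=\max_js_j$. The design is \emph{simple} if $s=1$.

The links are independent centred Gaussian processes with covariance $\tau\exp\{-w(t-t')^2/2\}$. For a list of points $U=(u_1,\dots,u_n)$ in $\R^d$, let
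\[
C(U)=\big(\exp(-\|u_i-u_l\|^2/2)\big)_{i,l\le n}.
\]
After the links are integrated out, the $Y_j$ are independent $\mathcal N(0,\Sigma_j)$ vectors, where
\[
\Sigma_j=\tau C(\sqrt w\,Xa_j)+\sigma^2I_N .
\]
In the GPLVM each $f_j$ is a process on $\R^K$, there are no loadings, and $\Sigma_j=\tau C(\sqrt w\,X)+\sigma^2I_N$ for all $j$. Separate length scales for the latent coordinates can be absorbed into $X$.

\subsection{The joint objective}

Let $\Theta$ collect all parameters, with $w,\tau,\sigma^2>0$. Up to a constant, the log likelihood is
\begin{equation}\label{lik}
\ell(\Theta)=-\tfrac12\log D-\tfrac12\lambda,\qquad
D=\prod_{j=1}^J\det\Sigma_j,\qquad \lambda=\sum_{j=1}^JY_j^\top\Sigma_j^{-1}Y_j .
\end{equation}
The maximum a posteriori objective of \citet{ZWS} is $\ell+\log p(X)$. We assume the following throughout.

\textbf{A1} $N\ge3$. In NSLFA, every $s_j\ge1$ and there are distinct items $j_1,\dots,j_K$ with $q_{j_kk}=1$.

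\textbf{A2} The prior density $p$ is bounded, and is continuous and positive at $X=0$.

The items in A1 exist whenever $Q$ admits a loading matrix of rank $K$. The substitution $(X,w)\mapsto(cX,w/c^2)$ leaves $\ell$ unchanged. So by A2 the prior changes the supremum by a bounded amount, also under a constraint on $\tau$, and we work with $\ell$.

\textbf{Definition 1.} The likelihood is \emph{bounded at} $Y$ if $\sup_\Theta\ell(\Theta)<\infty$. The \emph{capped supremum} is $\ell^*(T)=\sup\{\ell(\Theta):\tau\le T\}$.

``Almost every $Y$'' refers to Lebesgue measure. Such statements hold with probability one for any data that have a density, whether or not the model is correct. We say that $Y$ has \emph{no ties} if each column has distinct entries.

\section{Boundedness properties}\label{results}

Theorem 1 gives the threshold for NSLFA, and Theorem 2 describes what happens below it. Theorem 3 treats normalized loadings and Theorem 4 the GPLVM.

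\textbf{Theorem 1.} Consider NSLFA.
\begin{enumerate}
\item[(i)] If $J<K(N-2)$, the likelihood is unbounded at every $Y$ with no ties, and
\[
\ell^*(T)\ge\tfrac N4\{K(N-2)-J\}\log T-O(1)\qquad(T\to\infty).
\]
\item[(ii)] If $J(N+1-s^2)\ge K(N-2)(N+s-1)$, it is bounded at almost every $Y$.
\end{enumerate}
In particular, for a simple design the likelihood is bounded at almost every $Y$ if and only if
\[
J\ge K(N-2).
\]

As $N\to\infty$, the gap between (i) and (ii) tends to $K(s^2+s-2)$ items. The divergence in (i) occurs with $X$ and $w$ held fixed and $A\to0$. Upper bounds on the scores and loadings therefore do not prevent it.

The threshold has a short explanation. A factor can be set equal to one of its items, which makes that link linear. In the flat limit this item gains $\frac N4(N-3)\log\tau$. Every other item can be interpolated by a polynomial of degree $N-1$, at a loss of $\frac N4\log\tau$. The gains win when $K(N-3)>J-K$. Part (ii) shows that in simple structure no other degeneration does better.

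\textbf{Theorem 2.} Let $Q$ be simple and $J<K(N-2)$. For almost every $Y$,
\[
\ell^*(T)=\tfrac N4\{K(N-2)-J\}\log T+O(1)\qquad(T\to\infty).
\]
Moreover, along any family of parameters with $\tau\le T$ and $\ell\ge\ell^*(T)-O(1)$,
\[
\sigma^2\to0\qquad\text{and}\qquad\max_{j:\,q_{jk}=1}|\corr(X_{[k]},Y_j)|\to1\quad\text{for every }k,
\]
where $\corr$ is the sample correlation.

So the degeneracy of \citet{AR} returns in spite of the common error variance. The reason is that $\|a_j\|$ gives item $j$ its own length scale. This suggests imposing $\|a_j\|=1$, as is usual in single-index models.

\textbf{Theorem 3.} Consider NSLFA under the constraint $\|a_j\|=1$ for all $j$. If $Q$ is simple and every factor has at least two items, the likelihood is bounded for every $N$ and almost every $Y$. For every other design, it is unbounded at every $Y$ with no ties once $N\ge2J+2$.

For the GPLVM, let $J^*(K)$ be the least integer such that, for all $J\ge J^*(K)$ and all $N$, the likelihood is bounded at almost every $Y$.

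\textbf{Theorem 4.} We have $J^*(1)=2$. For all $K$, with $m=\lfloor(K-1)/4\rfloor$,
\[
\max\{K,\;m(K-m)\}<J^*(K)\le K2^{K+1}.
\]
If $J\le\max\{K,m(K-m)\}$ and the rows of $Y$ are i.i.d.\ with a continuous density, then with probability one the GPLVM likelihood is unbounded for all large $N$.

\section{Numerical examples}\label{examples}

Table \ref{tab} evaluates Theorem 1 in settings used by \citet{ZWS}. The entries come from the formulas and involve no simulation.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}\toprule
Setting&$K$&$J$&$N$&$K(N-2)$&Coefficient of $\log T$\\\midrule
Simple structure&2&6&30&56&375\\
Simple structure&2&10&50&96&1075\\
Simple structure&2&30&150&296&9975\\
Oil flow data&2&12&100&196&at least 4600\\\bottomrule
\end{tabular}
\caption{Thresholds and divergence rates for generic data of the given sizes.}\label{tab}
\end{table}

Whenever $N=5J$, as in those simulations, the likelihood is unbounded for every design. The reported estimates cannot be unconstrained global maximizers, although they may be good local solutions. By Theorem 3, unit loadings make the objective bounded in their simple design. They do not do so in their design with item patterns $\{1,2\},\{1,3\},\{2,3\}$, although that design satisfies the identifiability condition of \citet{CLZ}.

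For the GPLVM, 16 outputs suffice for a two-dimensional embedding at any sample size. With 21 latent dimensions, 80 outputs do not suffice.

\section{Discussion}\label{discussion}

Integrating out the links does not by itself give a bounded objective. Free loadings require about $KN$ items, while a shared kernel requires a number that depends only on $K$. The second fact also applies to confirmatory models in which $f_j$ is a process on all the factors that item $j$ measures. Their objective is a sum of GPLVM objectives, so it is bounded almost everywhere if each pattern $S$ that occurs is shared by at least $J^*(|S|)$ items.

A positive lower bound on $\sigma^2$ always makes the likelihood bounded. Our results say when some constraint of this kind is indispensable. They do not address consistency or local maxima, and the boundedness statements do not cover discrete data. We have not determined the exact NSLFA threshold for $s\ge2$, the value of $J^*(2)$, or whether $J^*(K)$ grows polynomially.

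\appendix
\section{Technical details}

\subsection{Conventions and auxiliary lemmas}

The sizes $N,J,K$ and the data are fixed. Most arguments concern a sequence of parameters, whose index we suppress. Along a sequence, $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means that both $a\lesssim b$ and $b\lesssim a$. For symmetric matrices these refer to the positive semidefinite order. We pass to subsequences so that each of the finitely many ratios that we compare has a limit in $[0,\infty]$. A sequence of point lists $U$ then splits into \emph{clusters}, with $i$ and $l$ in the same cluster when $\|u_i-u_l\|=O(1)$. Put $\rho_{il}=\min(1,\|u_i-u_l\|)$. It satisfies the triangle inequality.

We use these facts about semialgebraic sets \citep[Sections 2.2 and 2.8]{BCR}. Images under semialgebraic maps, and closures, are semialgebraic and of no larger dimension. A semialgebraic subset of $\R^n$ of dimension less than $n$ is null. Closing a semialgebraic subset of $\R^n$ adds only a null set.

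Call $\Theta$ \emph{feasible} if $\lambda\le1$. Multiplying $\tau$ and $\sigma^2$ by $\lambda$ turns any $\Theta$ into a feasible $\Theta'$, and
\begin{equation}\label{profile}
\ell(\Theta)=-\tfrac12\log D(\Theta')+\tfrac{NJ}2\log\lambda-\tfrac\lambda2 .
\end{equation}
This is the usual profiling of the amplitude. It shows that the likelihood is bounded if and only if $D$ is bounded away from zero on feasible parameters.

Let $\cH$ be the reproducing kernel Hilbert space of $\exp(-\|u-u'\|^2/2)$ on $\R^d$. Its norm is translation invariant, and the functions $u^\alpha e^{-\|u\|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis \citep{SHS}. Hence each derivative of $f\in\cH$ is uniformly bounded by a constant multiple of $\|f\|_\cH$. For distinct points, $y^\top C(U)^{-1}y=\min\{\|f\|_\cH^2:f(U)=y\}$.

For $n$ points, let $\cP$ be the space of polynomials of degree less than $n$ in each variable, with the Euclidean norm on coefficients. Let $P_U:\cP\to\R^n$ be evaluation at $U$. It is onto exactly when the points are distinct, and we then put
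\[
G(U)=P_UP_U^\top,\qquad |y|_U=(y^\top G(U)^{-1}y)^{1/2}=\min\{\|g\|:g\in\cP,\ g(U)=y\}.
\]
Products of vectors are taken entrywise.

\textbf{Lemma 1.} Uniformly over distinct points in a bounded set,
\[
\text{(a)}\quad|yy'|_U\lesssim|y|_U|y'|_U,\qquad\qquad\text{(b)}\quad C(U)\asymp G(U).
\]
(c) Along any sequence of lists of distinct points with clusters $Z$, we have $C(U)\gtrsim\bigoplus_ZC(U_Z)$.

\textbf{Proof.} (a) Let $\chi_k$ be the monic polynomial of degree $n$ in the $k$th variable with roots $u_{1k},\dots,u_{nk}$. It vanishes on $U$ and has bounded coefficients. Multiply the two minimal interpolants and reduce modulo $\chi_1,\dots,\chi_d$.

(b) By (a), the vector of values of $u^\alpha$ has norm at most $M^{|\alpha|}$ for a constant $M$. So an entire function $g=\sum g_\alpha u^\alpha$ satisfies $|g(U)|_U\le\sum|g_\alpha|M^{|\alpha|}$. The basis expansion, (a) and Cauchy--Schwarz now give $|f(U)|_U\lesssim\|f\|_\cH$. Conversely, let $g\in\cP$ be the minimal interpolant of the values $e^{\|u_i\|^2/2}y_i$. Then $\|g\|\lesssim|y|_U$, and $ge^{-\|u\|^2/2}$ interpolates $y$ with $\cH$-norm $\lesssim\|g\|$.

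(c) Translate the cluster $Z$ into a bounded set. The polynomial $h(u)=\prod_{l\notin Z}(1-u^\top u_l/\|u_l\|^2)$ vanishes at the other points and tends to $1$ coefficientwise. By (a) and a Neumann series, $|1/h(U_Z)|_{U_Z}\lesssim1$. Let $g$ be the minimal interpolant of $e^{\|u_i\|^2/2}y_i/h(u_i)$ on $Z$. Then $ghe^{-\|u\|^2/2}$ equals $y$ on $Z$ and vanishes at the other points. By (a) and (b), its squared $\cH$-norm is $\lesssim y_Z^\top C(U_Z)^{-1}y_Z$. Summing these functions over $Z$ gives $C(U)^{-1}\lesssim\bigoplus_ZC(U_Z)^{-1}$. \qed

We record two consequences. When $d=1$, the matrix $P_U$ is a Vandermonde matrix, so (b) and (c) give
\begin{equation}\label{vdm}
\det C(U)\gtrsim\prod_i\prod_{l\ne i}\rho_{il}.
\end{equation}
Next, fix distinct points $U$ and let $\epsilon\to0$. If $y=g(U)$ with $g\in\cP$ of total degree at most $\nu$, then (b) and the Cauchy--Binet formula give the standard flat limit estimates
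\begin{equation}\label{flat}
y^\top C(\epsilon U)^{-1}y\lesssim\epsilon^{-2\nu},\qquad\det C(\epsilon U)\lesssim\epsilon^{2S_n}.
\end{equation}
Here $S_n$ is the least sum of the degrees of $n$ distinct monomials in $d$ variables. For $d=1$ we have $2S_n=n(n-1)$.

\textbf{Lemma 2.} Let $y\in\R^N$ have distinct entries. Consider a sequence $\Sigma=\tau C(U)+\sigma^2I_N$ with $y^\top\Sigma^{-1}y\le1$ and $\sigma\to0$. There are $f\in\cH$ with $\|f\|_\cH\le\sqrt\tau$ and $f(U)\to y$. Also $\rho_{il}\gtrsim\tau^{-1/2}$ for $i\ne l$, so the points are eventually distinct and $\tau\gtrsim1$. If $\det\Sigma\to0$, then some cluster $Z$ with $|Z|\ge2$ has $\det(\tau C(U_Z))\to0$.

\textbf{Proof.} Put $\beta=\Sigma^{-1}y$ and $f(u)=\tau\sum_i\beta_i\exp(-\|u-u_i\|^2/2)$. Then $y-f(U)=\sigma^2\beta$ and
\[
\|f\|_\cH^2/\tau+\sigma^2\|\beta\|^2=y^\top\Sigma^{-1}y\le1 .
\]
This proves the first claim. The second follows from $|f(u_i)-f(u_l)|\le2\rho_{il}\|f\|_\cH$. The third follows from Lemma 1(c), since a cluster with one point contributes $\tau\gtrsim1$. \qed

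A \emph{type} is a partition of $\{1,\dots,N\}$ into blocks $Z$, together with integers $1\le d_Z\le|Z|$. Given a type and $t\in\R^N$ with distinct entries, let $L(t)$ be the space of vectors that agree on each block $Z$ with a polynomial in $t_i$ of degree less than $d_Z$. Its codimension is $\kappa=N-\sum_Zd_Z$. The next lemma says that a small determinant forces many polynomial relations on the data.

\textbf{Lemma 3.} In the setting of Lemma 2, let $d=1$ and write $U=t$. Along a subsequence there is a type with $d_Z\ge\min(2,|Z|)$, and hence $\kappa\le N-2$, such that
\[
\dist(y,L(t))\to0\qquad\text{and}\qquad\det\Sigma\gtrsim\tau^{\{N-\kappa(\kappa+2)\}/2}.
\]

\textbf{Proof.} Put $\eta=\tau^{-1/2}$. Call a set $I$ of indices \emph{free} if $\prod_{l\in I\setminus\{i\}}\rho_{il}\gtrsim\eta$ for all $i\in I$. Sets of size one or two are free by Lemma 2. Take the clusters as blocks. Let $I_Z$ be a free subset of $Z$ of largest size, and put $d_Z=|I_Z|$. The union $I$ of the $I_Z$ is free and has $N-\kappa$ elements.

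For $h\notin I$, let $i\in I$ minimize $\rho_{hi}$. Then $\rho_{il}\le2\rho_{hl}$ for all $l\in I$, so
\[
\prod_{l\in I}\rho_{hl}\gtrsim\rho_{hi}\prod_{l\in I\setminus\{i\}}\rho_{il}\gtrsim\eta^2 .
\]
Sort the ordered pairs in \eqref{vdm} by whether two, one or none of their members lie in $I$. This gives
\[
\det\Sigma\ge\tau^N\det C(t)\gtrsim\tau^N\,\eta^{N-\kappa}\,\eta^{4\kappa}\,\eta^{\kappa(\kappa-1)}=\tau^{\{N-\kappa(\kappa+2)\}/2}.
\]

Now fix a cluster $Z$. Choose $F\subset Z$ of size $d_Z$ to maximize $V(F)=\prod_{i<l;\ i,l\in F}|t_i-t_l|$. For $h\in Z\setminus F$, the set $F'=F\cup\{h\}$ is not free. So the smallest of the numbers
\[
\prod_{l\in F'\setminus\{i\}}|t_i-t_l|=V(F')/V(F'\setminus\{i\}),\qquad i\in F',
\]
is $o(\eta)$. By the choice of $F$, the smallest is the one with $i=h$. Let $f$ be as in Lemma 2, and let $g$ be its Lagrange interpolant on $F$. The interpolation remainder formula gives
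\[
|f(t_h)-g(t_h)|\le\sup|f^{(d_Z)}|\prod_{l\in F}|t_h-t_l|\lesssim\sqrt\tau\cdot o(\eta)\to0 .
\]
Since $f(t)\to y$, we get $\dist(y,L(t))\to0$. \qed

\textbf{Lemma 4.} Almost every $Y$ has the following property. Let $B$ be a set of items that together measure $K_B$ factors, and give each $j\in B$ a type with spaces $L_j$ of codimension $\kappa_j$. If $\dist(Y_j,L_j(Xa_j))\to0$ for all $j\in B$ along some sequence $(X,A)$, then
\[
\sum_{j\in B}(\kappa_j-s_j+1)\le K_B(N-2).
\]

\textbf{Proof.} Fix $B$ and the types. There are finitely many choices. The map $(X,A)\mapsto(L_j(Xa_j))_{j\in B}$ into a product of Grassmannians is semialgebraic. The space $L_j(t)$ is unchanged when $t$ is shifted by a constant or multiplied by a nonzero scalar. We may therefore centre the $K_B$ relevant columns of $X$ and scale them to length one, adjusting $A$. A constant column is replaced by any centred unit vector, with zero loadings. We may then scale each $a_j$ to length one.

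So the image of the map, and its closure, have dimension at most $K_B(N-2)+\sum_B(s_j-1)$. The hypothesis says that $Y_j\in\bar L_j$ for all $j\in B$, for some $(\bar L_j)$ in this closure. Such tuples $(Y_j)_{j\in B}$ form a semialgebraic set of dimension at most
\[
K_B(N-2)+\sum_{j\in B}(s_j-1)+\sum_{j\in B}(N-\kappa_j).
\]
If the asserted inequality fails, this is less than $N|B|$, and the set is null. \qed

The last lemma is used for the GPLVM. It shows that when $\det G(U)$ is small, the eigenvalues of $G(U)$ cannot all be close to their geometric mean.

\textbf{Lemma 5.} Let $b_1\ge\dots\ge b_n$ be the singular values of $P_U$, and put $\Delta(U)=\prod_ib_i$. Uniformly over $n$ distinct points in a bounded subset of $\R^K$,
\[
b_i\lesssim b_{\lceil i/2^K\rceil}^2\qquad\text{and}\qquad\prod_{i=1}^n\min(1,b_i\Delta^{-1/n})\lesssim\Delta^{1/2^{K+1}}.
\]

\textbf{Proof.} For the first claim, fix $h\ge0$ with $2^Kh<n$. It suffices to show that every sequence $U$ has a subsequence along which $b_{2^Kh+1}\lesssim\epsilon^2$, where $\epsilon=b_{h+1}$. There is a subspace of $\cP$ of codimension $h$ on which $P_U$ has norm $\epsilon$. Pass to a subsequence along which this subspace and $U$ converge.

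Let $\fa$ be the set of limits of sequences of polynomials $g$ of bounded degree with $g(U)=O(\epsilon)$. It is an ideal of the polynomial ring. It contains the limit subspace and the limits of the polynomials $\chi_k$ from Lemma 1. Every polynomial reduces into $\cP$ modulo the latter, so $\fa$ has codimension at most $h$.

Fix a monomial order. The codimension of an ideal is the number of monomials that lead none of its elements. If $u^\beta$ leads an element of $\fa$, then every monomial multiple of $u^{2\beta}$ leads an element of $\fa^2$. The map $\alpha\mapsto\lfloor\alpha/2\rfloor$ on exponents is $2^K$ to one. Hence $\fa^2$ has codimension at most $2^Kh$.

Each element of $\fa^2\cap\cP$ is a limit of polynomials of bounded degree whose values on $U$ are $O(\epsilon^2)$. Reduction modulo the $\chi_k$ moves these polynomials into $\cP$ without changing their values or their limit. Applying this to a basis gives subspaces of $\cP$ of codimension at most $2^Kh$ on which $P_U$ has norm $O(\epsilon^2)$. The min--max principle proves the first claim.

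Put $v_i=-\log b_i$, with mean $\bar v$. By the first claim,
\[
n\bar v=\sum_i(2\bar v-v_i)\le2\sum_i(\bar v-v_{\lceil i/2^K\rceil})+O(1)\le2^{K+1}\sum_i(\bar v-v_i)_++O(1).
\]
Since $\sum_i(\bar v-v_i)_+=\sum_i(v_i-\bar v)_+$, exponentiating gives the second claim. \qed

\subsection{Proofs}

In the constructions we compute with $\sigma=0$ and nonsingular $\Sigma_j$. By continuity, a small enough $\sigma>0$ changes $\ell$ by less than one. In the upper bounds we assume that $Y$ has no ties.

\textbf{Proof of Theorem 1(i).} For each item choose a factor $k(j)$ that it measures, with $k(j_k)=k$. Let $a_j^0$ be the $k(j)$th coordinate vector. Put $X_{[k]}=Y_{j_k}$, $w=1$, $\tau=\epsilon^{-2}$, and
\[
a_j=\epsilon a_j^0\quad\text{for }j\in\{j_1,\dots,j_K\},\qquad a_j=\epsilon^{1/(N-1)}a_j^0\quad\text{otherwise}.
\]
Each $Xa_j^0$ has distinct entries. The vector $Y_j$ is a polynomial in it, of degree one in the first case and at most $N-1$ in the second. By \eqref{flat}, $\lambda=O(1)$ and
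\[
D\lesssim\epsilon^{-2NJ}\,\epsilon^{KN(N-1)}\,\epsilon^{(J-K)N}=\epsilon^{N\{K(N-2)-J\}}.
\]
Take $\epsilon=T^{-1/2}$. \qed

The same proof works for every nearby $A^0$ with pattern $Q$, if $X$ is defined by $Xa^0_{j_k}=Y_{j_k}$. So the loadings may be taken generic. The matrix $X$ may also be scaled into any ball, with the inverse scaling applied to $A^0$.

\textbf{Proof of Theorem 1(ii).} Let $Y$ satisfy Lemma 4, and put
\[
\gamma=\tfrac12\big\{K(N-2)(N+s-1)-J(N+1-s^2)\big\}_+ .
\]
We show, for every $J$, that there is $c>0$ with
\begin{equation}\label{key}
D\ge c(1+\tau)^{-\gamma}\qquad\text{for all feasible }\Theta .
\end{equation}
Part (ii) is the case $\gamma=0$.

Suppose that $(1+\tau)^\gamma D\to0$ along a feasible sequence. Then $\sigma\to0$, because $D\ge\sigma^{2NJ}$. Apply Lemma 3 to each item, and then Lemma 4 to $B=\{j:\kappa_j\ge s\}$. This gives $\sum_j(\kappa_j-s+1)_+\le K(N-2)$. For $0\le\kappa\le N-2$,
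\[
\kappa(\kappa+2)=s^2-1+(\kappa+1-s)(\kappa+1+s)\le s^2-1+(N+s-1)(\kappa-s+1)_+ .
\]
Therefore $\sum_j\{N-\kappa_j(\kappa_j+2)\}\ge-2\gamma$. Since $\tau\gtrsim1$, Lemma 3 gives $D\gtrsim\tau^{-\gamma}$, a contradiction. \qed

\textbf{Proof of Theorem 2.} Here $\gamma=\frac N2\{K(N-2)-J\}>0$. By \eqref{profile} and \eqref{key},
\[
\ell\le O(1)+\tfrac\gamma2\log(1+\tau)+\Big[\tfrac\gamma2\log(1+\lambda)+\tfrac{NJ}2\log\lambda-\tfrac\lambda2\Big].
\]
The bracket is bounded above, and tends to $-\infty$ as $\lambda\to0$ or $\lambda\to\infty$. With Theorem 1(i), this proves the formula for $\ell^*(T)$. It also shows that near-maximizers have $\lambda\asymp1$ and $\tau\asymp T$. By \eqref{lik} they have $D\asymp\tau^{-\gamma}\to0$, so $\sigma\to0$. Rescaling them to be feasible preserves these relations and does not change $X$.

Along a subsequence of any sequence $T\to\infty$, Lemma 3 now gives
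\[
\sum_j\kappa_j(\kappa_j+2)\ge NJ+2\gamma=KN(N-2).
\]
For the set $B$ of items of one factor, Lemma 4 gives
\[
\sum_{j\in B}\kappa_j(\kappa_j+2)\le N\sum_{j\in B}\kappa_j\le N(N-2).
\]
Equality must hold throughout, so each factor $k$ has an item $j$ with $\kappa_j=N-2$. As $N\ge3$, the type of this item has a single block, with $d_Z=2$. Thus the distance from $Y_j$ to the span of $(1,\dots,1)^\top$ and $X_{[k]}$ tends to zero, which means $|\corr(X_{[k]},Y_j)|\to1$. \qed

\textbf{Proof of Theorem 3.} \emph{Unbounded designs.} Suppose some item measures two or more factors, or the design is simple and some factor has only one item. We can then choose unit loadings so that one of them, say $a_1$, is parallel to no other. Choose $v\perp a_1$ with $a_j^\top v\ne0$ for all $j\ne1$. Put $x_i=iv+\epsilon Y_{i1}a_1$, $w=1$ and $\tau=\epsilon^{-2}$. Then $Xa_1=\epsilon Y_1$, and each other $Xa_j$ converges to a vector with distinct entries. By \eqref{flat}, $\lambda=O(1)$ and $D\lesssim\epsilon^{N(N-1)-2NJ}$. This tends to zero when $N\ge2J+2$.

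\emph{Bounded designs.} In a simple design with unit loadings, all items of a factor share one matrix $\Sigma=\tau C(t)+\sigma^2I_N$. It suffices to bound $\det\Sigma$ from below on feasible parameters. Take two of these items, and let $y_i\in\R^2$ be the responses of individual $i$ to them. For almost every $Y$ and every $\nu\ge1$,
\begin{equation}\label{gp}
\text{no polynomial map $\R\to\R^2$ of degree at most $\nu$ passes through $2\nu+1$ of the $y_i$.}
\end{equation}
Indeed, after fixing two parameter values at $0$ and $1$, such tuples depend on $2(\nu+1)+2\nu-1=4\nu+1$ parameters, while they lie in $\R^{4\nu+2}$.

Suppose $\det\Sigma\to0$ along a feasible sequence. Then $\sigma\to0$. Restrict attention to the cluster given by Lemma 2, with $n\ge2$ points, and translate it into a bounded interval. By Lemmas 1(b) and 2, there are polynomial maps $F:\R\to\R^2$ of degree less than $n$, with coefficients $O(\sqrt\tau)$, such that $F(t_i)\to y_i$. We will show that
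\begin{equation}\label{row}
\prod_{l\ne i}|t_i-t_l|\gtrsim1/\tau\qquad\text{for every }i.
\end{equation}
Multiplying over $i$ and using \eqref{vdm} then contradicts the choice of the cluster.

Choose $r_i>0$ so that the norms of the nonconstant coefficients of $u\mapsto F(t_i+r_iu)$ sum to one. Along a subsequence these maps converge to nonconstant polynomial maps $F_i$. Write $i\sim l$ if $|t_i-t_l|\lesssim r_i$. In that case $F(t_l+r_iu)$ also has a nonconstant limit, so $r_l\asymp r_i$. Hence $\sim$ is an equivalence relation.

For each class $E$ choose a representative $i$, and put $r_E=r_i$, $F_E=F_i$ and $\nu_E=\deg F_E$. The map $F_E$ takes the value $y_l$ at $\lim(t_l-t_i)/r_E$, for every $l\in E$. So $|E|\le2\nu_E$ by \eqref{gp}. Because the $y_l$ are distinct, the distances within $E$ are $\asymp r_E$. The distances between two classes $E$ and $E'$ have a common order $\delta_{EE'}$, with $r_E+r_{E'}=o(\delta_{EE'})$. All $\delta_{EE'}$ are bounded, and so are all $r_E$, since $n\ge2$.

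Choose $a\in\R^2$ such that $a^\top F_E$ has degree $\nu_E$ for every $E$, and put $g=a^\top F$. By Hurwitz's theorem, $g$ has $\nu_E$ complex zeros, counted with multiplicity, within $O(r_E)$ of the points of $E$. Zeros that belong to different classes are eventually different. Divide $g$ by the monic polynomial with all these zeros. The zeros are bounded, so the quotient has coefficients $O(\sqrt\tau)$. Now evaluate $g$ at $t_i+r_Eu$, where $i$ represents $E$ and $u$ is fixed with $a^\top F_E(u)\ne0$. We obtain
\[
1\lesssim\sqrt\tau\;r_E^{\nu_E}\prod_{E'\ne E}\delta_{EE'}^{\nu_{E'}}.
\]
Therefore, for every $i\in E$,
\[
\prod_{l\ne i}|t_i-t_l|\asymp r_E^{|E|-1}\prod_{E'\ne E}\delta_{EE'}^{|E'|}\gtrsim\Big(r_E^{\nu_E}\prod_{E'\ne E}\delta_{EE'}^{\nu_{E'}}\Big)^2\gtrsim\frac1\tau .
\]
This is \eqref{row}. \qed

\textbf{Proof of the upper bound in Theorem 4.} For $K=1$ the GPLVM is NSLFA with unit loadings, so $J^*(1)=2$ by Theorem 3.

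Let $J\ge K2^{K+1}$. Fix integers $n$ and $R$. For $0<\delta\le1$, let $\mathcal B_\delta$ be the set of $W\in[-R,R]^{n\times J}$ for which there is a list $U$ of $n$ distinct points in $[-R,R]^K$ with
\[
|W_j|_U\le\delta\,\Delta(U)^{-1/n}\qquad\text{for all }j .
\]
This set is semialgebraic.

Suppose the likelihood is unbounded at $Y$. Then $\det\Sigma\to0$ along a feasible sequence. Lemmas 1(b) and 2 give a cluster $Z$, of some size $n$, with $\tau^n\Delta(U_Z)^2\to0$ after translation. They also give matrices $W$, converging to the submatrix $Y_Z$ with rows in $Z$, such that $|W_j|_{U_Z}\lesssim\sqrt\tau$. So for some $R$, the matrix $Y_Z$ lies in the closure of every $\mathcal B_\delta$. Closure does not change the volume, and there are countably many pairs $(Z,R)$. It therefore suffices to prove $\operatorname{vol}(\mathcal B_\delta)\lesssim\delta^J$. From here on, constants depend only on $n,R,K,J$.

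Let $U$ be a witness for $W\in\mathcal B_\delta$. Consider all $U'$ such that each of the $K$ columns of $U'-U$ has $|\cdot|_U$-norm at most a small constant $c_0$. They form a product of $K$ ellipsoids, of total volume $\asymp\Delta(U)^K$, inside $\Omega=[-R-1,R+1]^{n\times K}$. Expanding each monomial and using Lemma 1(a) gives $\|G(U)^{-1/2}(P_{U'}-P_U)\|\le1/2$ when $c_0$ is small. Since $G(U)^{-1/2}P_U$ has orthonormal rows,
\[
\tfrac14G(U)\preceq G(U')\preceq\tfrac94G(U).
\]
So each such $U'$ is also a witness, up to a constant $c_1$. It follows that
\[
\mathbf 1\{W\in\mathcal B_\delta\}\lesssim\int_\Omega\Delta(U')^{-K}\prod_{j=1}^J\mathbf 1\big\{|W_j|_{U'}\le c_1\delta\,\Delta(U')^{-1/n}\big\}\,dU' .
\]
For fixed $U'$, the condition on $W_j$ defines an ellipsoid with semiaxes $c_1\delta b_i\Delta^{-1/n}$. Its intersection with $[-R,R]^n$ has volume
\[
\lesssim\prod_i\min(1,\delta b_i\Delta^{-1/n})\le\delta\prod_i\min(1,b_i\Delta^{-1/n})\lesssim\delta\,\Delta^{1/2^{K+1}},
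\]
where we used $b_n\le\Delta^{1/n}$ and then Lemma 5. By Fubini's theorem,
\[
\operatorname{vol}(\mathcal B_\delta)\lesssim\delta^J\int_\Omega\Delta(U')^{J/2^{K+1}-K}\,dU'\lesssim\delta^J,
\]
since the exponent is nonnegative and $\Delta$ is bounded on $\Omega$. \qed

\textbf{Proof of the lower bound in Theorem 4.} Put $n=\binom{K+2}2+K+3$. Call an $n$-tuple of distinct points of $\R^J$ \emph{good} if it lies in the image of a polynomial map $\R^K\to\R^J$ of degree at most two.

\emph{Step 1: the good tuples contain an open set.} This is clear for $J\le K$. By deleting coordinates, it remains to treat $J=m(K-m)$ with $m\ge1$.

Let $z_0,\dots,z_K$ be barycentric coordinates for a simplex in $\R^K$. Put $\xi_a=z_{2a-1}+z_{2a}$ for $1\le a\le m$, and complete these to affine coordinates by $\zeta_1,\dots,\zeta_{K-m}$. Let $F$ have the $J$ components $\xi_a\zeta_b$. Let $U$ consist of the vertices and edge midpoints of the simplex, together with $K+3$ generic extra points. We claim that $(F,U)\mapsto F(U)$ is a submersion at this point, where $F$ varies over maps of degree at most two.

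A vector $(\omega_{i,ab})$ orthogonal to the image of the differential satisfies
\begin{equation}\label{orth}
\sum_i\omega_{i,ab}\,g(u_i)=0\quad(\deg g\le2),\qquad\qquad\sum_a\omega_{i,ab}\,\xi_a(u_i)=0 .
\end{equation}
The first family of equations comes from varying $F$, and the second from varying the coordinate $\zeta_b$ of $u_i$.

Fix $a$ and $b$. Take $k\in\{2a-1,2a\}$ and $l\notin\{1,\dots,2m\}$. At the midpoint of vertices $k$ and $l$, the only nonzero $\xi$-coordinate is $\xi_a$. So $\omega_{i,ab}=0$ there. The quadratic $z_kz_l$ vanishes at all vertices and all other midpoints. Taking $g=z_kz_l$ in \eqref{orth} therefore gives
\[
\sum_{i\text{ extra}}\omega_{i,ab}\,z_k(u_i)z_l(u_i)=0 .
\]
These $2(K+1-2m)\ge K+3$ quadratics are linearly independent, so their values at $K+3$ generic points form a matrix of rank $K+3$. Hence $\omega_{i,ab}=0$ at the extra points. A quadratic can take arbitrary values at the vertices and midpoints, so \eqref{orth} now gives $\omega=0$. This proves the claim.

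\emph{Step 2: most of the sample splits into good tuples.} By Step 1 there are disjoint closed balls $B_1,\dots,B_n$ of equal radius such that every tuple in $B_1\times\dots\times B_n$ is good. The same holds for any translated and dilated copy of this system of balls.

Fix $\delta>0$. Choose finitely many disjoint cubes of total probability at least $1-\delta$, on each of which the density is positive and varies by a factor of at most $1+\delta$. By Vitali's covering theorem, finitely many disjoint copies of $\bigcup_iB_i$ fill each cube up to a fraction $\delta$ of its volume. Within each copy, form as many disjoint tuples as possible with one observation from each ball. By the strong law of large numbers, almost surely only $O(\delta N)$ observations remain, for all large $N$. For small $\delta$, the number $N_1$ of tuples and the number $N_2$ of remaining observations thus satisfy $N_1>2N_2$.

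\emph{Step 3: divergence.} Fix such a sample, and put $w=1$ and $\tau=\epsilon^{-4}$. Give each good tuple $F(U)$ the latent points $\epsilon U$. There are $K$ monomials of degree one and $\binom{K+2}2-K-1$ of degree two, so
\[
S_n\ge K+2\Big\{\tbinom{K+2}2-K-1\Big\}+3(K+3)=2n+1 .
\]
By \eqref{flat}, the tuple contributes $O(1)$ to $\lambda$, and $\det(\tau C(\epsilon U))\lesssim\epsilon^2$. Each remaining observation forms a block of its own, with determinant $\epsilon^{-4}$. For each $\epsilon$, translate the blocks so far apart that $\ell$ is within one of its value for the block diagonal covariance. Then
\[
\ell\ge J(N_1-2N_2)\log(1/\epsilon)-O(1),
\]
which tends to infinity as $\epsilon\to0$. \qed

\end{document}
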